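# WALD CONSISTENCY AND EFFICIENCY OF EXACT REML ESTIMATES FOR A CLASS OF NONNORMAL MIXED MODELS

Claude

*Autonomous unpublished manuscript*

We study the exact restricted likelihood, that is, the true density of the error contrasts, in mixed linear models whose random effects and errors have smooth parametric laws with exponentially decaying tails. The variance components are positive and the model is asymptotically identifiable and infinitely informative. The design is otherwise arbitrary, and the number of fixed effects may be unbounded. We prove that the maximizer of this likelihood over a compact box around the true value is consistent at the rate of Gaussian REML. So is the global maximizer, provided the residual degrees of freedom grow at most polynomially in the smallest information. Suppose further that the negative log-densities have second derivatives between two positive constants, and that either the laws are symmetric or the design is local, as balanced designs are. Then the likelihood is locally asymptotically normal, these maximizers are asymptotically normal and efficient, and polynomial estimating equations of degree $D$ come within $O(1/D)$ of efficiency. An example shows that local asymptotic normality can fail when there is neither symmetry nor locality.

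## 1. Introduction

Consider the mixed linear model

$$(1)\qquad y=X\beta+Z_0\alpha_0+Z_1\alpha_1+\cdots+Z_s\alpha_s .$$

Here $X$ is a known $N\times p$ matrix of rank $p$, $Z_i$ is a known $N\times m_i$ matrix, $Z_0=I_N$, and $\alpha_0$ is the vector of errors. All entries of $\alpha_0,\dots,\alpha_s$, which we call the effects, are independent. Those of $\alpha_i$ have a common law with mean $0$ and variance $\phi_i$. Restricted maximum likelihood (REML) works with the error contrasts $z=A'y$, where $A'A=I_{N-p}$ and $A'X=0$. When the effects are not normal, $z$ has two likelihoods: the Gaussian one, used as a working criterion, and the exact one.

The Gaussian likelihood has a long asymptotic theory. Hartley and Rao (1967) and Miller (1977) assumed normality. Richardson and Welsh (1994) and Lyu, Sisson and Welsh (2024) did without it for nested and two-way crossed designs, respectively. Jiang (1996) treated arbitrary designs with unbounded $p$, assuming the model to be asymptotically identifiable and infinitely informative ($AI^4$). Jiang (1997) asked whether the estimate that actually maximizes the likelihood is consistent. He proved this for balanced models and, in general, for the maximizer over a sieve. He also showed that the global maximizer can be inconsistent, and asked what happens when the Gaussian likelihood is the true one.

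Much less is known about the true likelihood of a nonnormal model, although it is the one that determines how well the parameters can be estimated. Models such as those of Verbeke and Lesaffre (1996) and Arellano-Valle, Bolfarine and Lachos (2005) are formulated for independent clusters. There classical theory applies, as do the results of Le Cam and Yang (1988) on incompletely observed independent data. In a crossed or dense design the likelihood is a single integral of growing dimension, and the score is not a sum of independent terms. For certain generalized mixed models with crossed normal effects, Jiang (2013) and Ekvall and Jones (2020) proved consistency and Jiang (2025) obtained a limit distribution. Closest to our setting, Mukherjee, Sen and Sen (2023) and Fan, Guan, Shen and Wu (2023) proved consistency of the nonparametric likelihood estimate of the law of $\alpha_1$. They take $s=1$, no fixed effects and normal errors of known variance, and impose conditions on $Z_1$. We know of no limit distribution or efficiency theorem for (1) with nonnormal random effects and a general design.

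We work with smooth parametric laws having exponentially decaying tails and with positive variance components. When the shapes of the laws are known, our identifiability condition follows from $AI^4$. Unknown shape parameters are allowed if finitely many cumulants identify them. We prove the following.

1. The maximizer of the exact restricted likelihood over a compact box around the true value is consistent at the Gaussian REML rate. Under a polynomial growth condition, so is the global maximizer.
2. Let the laws be strongly log-concave with bounded curvature. If they are symmetric, these maximizers are asymptotically normal and efficient with no further condition on the design. For skewed laws the same holds on local designs, which include all balanced designs and a class of sparse crossed ones.
3. Under the conditions in 2, explicit polynomial estimates of degree $D$ lose only $O(1/D)$ in efficiency. Given symmetry or locality and identifiable cumulants, a version that needs no knowledge of the laws is asymptotically at least as good as Gaussian REML, and is sometimes strictly better.

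Section 2 bounds the exact score, and Section 3 develops a calculus for polynomials in $z$. Consistency is proved in Section 4 and efficiency in Section 5. Section 6 contains two examples and a counterexample, and Section 7 some remarks.

## 2. Definitions, assumptions, and a lemma on the score

The entries of $\alpha_i$ have density $\phi_i^{-1/2}g_i(x/\sqrt{\phi_i};\eta_i)$, where $g_i$ has mean $0$ and variance $1$. The shape $\eta_i$ ranges over a compact box $\Omega_i$, and is absent if the shape is known. The parameter $\theta$ collects the $\log\phi_i$ and the $\eta_i$, so that $\Theta=\mathbb R^{s+1}\times\prod\Omega_i$. The true value $\theta^*$ is an interior point. We keep $s$, the $g_i$ and $\theta^*$ fixed, while the design depends on $N$.

The exact restricted log-likelihood is $L_N(\theta)=\log f_\theta(z)$, where $f_\theta$ is the density of $z$. Its gradient $S(\theta)=(S_a(\theta))$ is the score. We write $\|\cdot\|_{q,\theta}$ for the $L^q$ norm under $\theta$, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Expectations without a subscript are taken at $\theta^*$. The positive constants $c,C$ never depend on $N$.

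Put $V_i=-\log g_i$, and let primes on functions denote derivatives in $x$.

**A1.** $V_i$ is infinitely differentiable in $(x,\eta)$. Uniformly in $\eta$, each of its partial derivatives is bounded by a polynomial in $|x|$, and $\operatorname{sign}(x)V_i'(x;\eta)\ge c$ for all large $|x|$.

**A2.** There are constants $0<c_1\le c_2$ such that $c_1\le V_i''\le c_2$.

A1 is in force throughout and justifies differentiation under the integral sign. It holds for normal, logistic and skew-normal laws and for finite normal mixtures. A2 is assumed only where stated.

Let $d=N-p$ and $n=m_0+\cdots+m_s$. Number the effects $1,\dots,n$, and let $J_i$ index those in $\alpha_i$. Put

$$U(\phi)=\sum_i\phi_iA'Z_iZ_i'A,\qquad M(\phi)=U(\phi)^{-1/2}A'\big(\sqrt{\phi_0}Z_0,\dots,\sqrt{\phi_s}Z_s\big).$$

The rows of $M(\phi)$ are orthonormal, so $P(\phi)=M(\phi)'M(\phi)$ is an orthogonal projection of rank $d$. Under $\theta$, observing $z$ is equivalent to observing $P(\phi)u$, where $u$ is the vector of standardized effects. Define

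$$(2)\qquad \nu_i(\phi)^2=\sum_{j,k\in J_i}P_{jk}(\phi)^2=\phi_i^2\operatorname{tr}\{(U(\phi)^{-1}A'Z_iZ_i'A)^2\}\le d .$$

This is twice the Gaussian information for $\log\phi_i$. When the argument is omitted, $\phi=\phi^*$. The ratio $\nu_i(\phi)/\nu_i$ is bounded away from $0$ and $\infty$ on compact subsets of $\Theta$. For a coordinate $a$ of $\theta$ belonging to $(\log\phi_i,\eta_i)$, set $\nu_a=\nu_i$. Let $\nu=\operatorname{diag}(\nu_a)$ and $\nu_{\min}=\min_i\nu_i$.

For $j\in J_i$, let $w_j$ be the $j$th effect divided by $\sqrt{\phi_i^*}$, and let $\kappa_{ri}(\theta)$ be its $r$th cumulant under $\theta$. The vector $\zeta=Pw$ is a one-to-one linear function of $z$. Its cumulant tensor of order $r\ge2$ is

$$(3)\qquad K_r(\theta)=\sum_i\kappa_{ri}(\theta)T_{ri},\qquad T_{ri}=\sum_{j\in J_i}(Pe_j)^{\otimes r},\qquad |T_{ri}|^2=\sum_{j,k\in J_i}P_{jk}^r\le\nu_i^2 .$$

**DEFINITION 2.1.** The model is *identifiable and informative* if $\nu_{\min}\to\infty$ and two inequalities hold for large $N$. The first is

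$$(4)\qquad \Big|\sum_ix_iT_{2i}\Big|^2\ge c\sum_i\nu_i^2x_i^2,\qquad x\in\mathbb R^{s+1}.$$

The second is that, for some $D_0\ge2$ and each compact $\Theta_0\subset\Theta$,

$$(5)\qquad \sum_{r=2}^{D_0}|K_r(\theta)-K_r(\theta^*)|^2\ge c(\Theta_0)\,|\nu(\theta-\theta^*)|^2,\qquad\theta\in\Theta_0 .$$

By Lemma 4.1 of Jiang (1997), $AI^4$ at $\phi^*$ implies $\nu_{\min}\to\infty$ and (4). If the shapes are known, (4) implies (5) with $D_0=2$.

**DEFINITION 2.2.** A sequence of matrices with bounded operator norms is *local* if, for each $\epsilon>0$, there is $B$ such that for large $N$ every column is within Euclidean distance $\epsilon$ of a vector of $\ell^1$ norm at most $B$. The design is local if $P$ is. *Condition (S)* holds if all the $g_i(\cdot;\eta)$ are even, or if the design is local.

We use the following approximation theorem of Bizeul (2027, Theorem 1.1); see also Theorem 40 of arXiv:2612.27425. Let a law on $\mathbb R^d$ have density $e^{-W}$, with $W(x)-c_1|x|^2/2$ convex. If $F$ is smooth and $F,\nabla F$ are square integrable, then

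$$(6)\qquad \min_{\deg \pi\le D}E(F-\pi)^2\le\frac{C_0}{c_1(D+1)}E|\nabla F|^2,$$

where the minimum is over polynomials and $C_0$ is an absolute constant.

Let $S_D(\theta)$ be the coordinatewise projection of $S(\theta)$, in $L^2$ under $\theta$, on the polynomials of degree at most $D$ in $z$.

**LEMMA 2.1.** *For every design, every $\theta\in\Theta$ and every $q\ge2$,*

$$(7)\qquad \|S_a(\theta)\|_{q,\theta}\le C_q\,\nu_a(\phi).$$

*Under A2, for every $D\ge1$,*

$$(8)\qquad \|S_a(\theta)-S_{D,a}(\theta)\|_{2,\theta}^2\le C\,\nu_a(\phi)^2/D .$$

*The constants depend only on $q$ and the $g_i$.*

**PROOF.** In this proof $P$, $\nu_a$ and expectations are taken at $\theta$. Let $a$ belong to factor $i$, put $g=g_i$, and let $h(u_j)$ be the score of a single effect of that factor. Since the mass and the mean do not depend on $\theta$, $\int hg=\int xhg=0$. Define $\tau$ by

$$\tau(x)g(x)=\int_{-\infty}^x(x-v)h(v)g(v)\,dv=\int_x^\infty(v-x)h(v)g(v)\,dv .$$

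Then $(\tau g)''=hg$. Put $b=(\tau g)'/g$. By A1, $g(v)/g(x)\le e^{-c|v-x|}$ when $|x|$ is large and $v$ lies beyond $x$. Hence $\tau$, $b$, $h$ and their first derivatives grow at most polynomially, uniformly in $\eta$.

Let $F$ be a smooth, compactly supported function of $Pu$. Then $\partial_jF=\sum_kP_{jk}\partial_kF$, so

$$E(S_aF)=\sum_{j\in J_i}E\{h(u_j)F\}=\sum_{j\in J_i}E\{\tau(u_j)\partial_j^2F\}=\sum_{j\in J_i}\sum_{k,l}P_{jk}P_{jl}E\{\tau(u_j)\partial_k\partial_lF\}.$$

Integrating by parts in $u_k$ and $u_l$ gives $S_a=E(Y\mid Pu)$, where

$$(9)\qquad Y=\sum P_{jj}^2h_j+2\sum P_{jj}P_{jk}b_j\psi_k+\sum P_{jk}^2\tau_j\chi_k+\sum P_{jk}P_{jl}\tau_j\psi_k\psi_l .$$

The sums run over distinct indices with $j\in J_i$. Here $h_j=h(u_j)$, and so on, while $\psi_k$ and $\chi_k$ are the first and second derivatives of the density of $u_k$ divided by that density. The variables $h_j,b_j,\psi_k,\chi_k$ are centered.

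Split $\tau_j$ into its mean and a centered part. Then $Y$ is a combination of six multilinear forms in centered functions of distinct coordinates. Four have the coefficients displayed in (9). Since $\sum_kP_{jk}^2=P_{jj}\le1$, each of these arrays has squared norm at most $\sum_{j\in J_i}P_{jj}^2\le\nu_a^2$. The other two have coefficients $\sum_{j\in J_i\setminus\{k,l\}}P_{jk}P_{jl}$, with $k=l$ and $k\ne l$, respectively. The array with unrestricted $j\in J_i$ has norm $\nu_a$, and each of the two omitted terms has norm at most $\nu_a$.

By the inequalities of Burkholder and Minkowski and induction on the degree, the $L^q$ norm of such a form is at most $C_q$ times the norm of its coefficients. This proves (7). Differentiating a form in $u_k$ leaves at most three terms, each a function of $u_k$ times a form in the other coordinates whose coefficients are a slice of the array. Summing over $k$ gives $E|\nabla Y|^2\le C\nu_a^2$.

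Now assume A2, and let $e^{-W}$ be the density of $Pu$ on the range of $P$. By the theorem of Prékopa (1973), $W(x)-c_1|x|^2/2$ is convex. For a unit vector $v$ in that range,

$$\partial_v^2W=E\Big\{\sum_kv_k^2V''(u_k)\Bigm| Pu\Big\}-\operatorname{var}(v'\psi\mid Pu),$$

$$\partial_vS_a=E(\partial_vY\mid Pu)+\operatorname{cov}(Y,v'\psi\mid Pu),$$

where $V(u_k)$ uses the $V_i$ of the factor containing $k$. The first identity gives $\operatorname{var}(v'\psi\mid Pu)\le c_2$. The second then gives

$$|\nabla S_a|^2\le2E(|\nabla Y|^2\mid Pu)+2c_2\operatorname{var}(Y\mid Pu).$$

Thus $E|\nabla S_a|^2\le C\nu_a^2$, and (8) follows from (6). $\square$

**REMARK.** For a scale parameter, $2\tau$ is the kernel of Stein (1986). Bounding the information in a marginal law by a well-chosen integration by parts is in the spirit of Artstein, Ball, Barthe and Naor (2004). The obvious choice $\sum_jh_j$ in place of $Y$ gives only $\sqrt{m_i}$ in (7), and $\sqrt{m_i}/\nu_i$ can be arbitrarily large.

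## 3. Polynomials in the error contrasts

Fix $D\ge2$; constants in this section may depend on $D$. Let $\mathcal T$ be the Euclidean space of lists $t=(t_1,\dots,t_D)$, where $t_r$ is a symmetric tensor of order $r$ over the range of $P$. It contains $K(\theta)=(0,K_2(\theta),\dots,K_D(\theta))$. Define the Appell tensors $a_r$ and the polynomials $\mathcal A_\theta(t)$ by

$$\frac{e^{x'w}}{E_\theta e^{x'w}}=\sum_{r\ge0}\frac{\langle x^{\otimes r},a_r\rangle}{r!},\qquad \mathcal A_\theta(t)=\sum_{r=1}^D\langle t_r,a_r\rangle .$$

For a scalar $t$ put $\mathcal A_\theta(t)=t$. The map $\mathcal A_\theta$ is a bijection from $\mathcal T$ onto the polynomials in $z$ of degree at most $D$ that are centered under $\theta$.

Let $\Delta=K(\theta')-K(\theta)$. For $x$ in the range of $P$, the generating functions at $\theta$ and $\theta'$ differ by the factor $\exp\sum_r\langle\Delta_r,x^{\otimes r}\rangle/r!$. Therefore

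$$(10)\qquad \mathcal A_\theta(t)=\mathcal A_{\theta'}(t)+\langle t,\Delta\rangle+\mathrm{Rem}.$$

Here Rem is a fixed linear combination of terms $\mathcal A_{\theta'}\big(t_r(\Delta_{r_1},\dots,\Delta_{r_m},\cdot)\big)$, in which $t_r$ is contracted with $m\ge1$ tensors, each of order less than $r$. Identity (10) is algebraic, and remains true when arbitrary symmetric tensors replace the cumulant tensors.

Define $\Gamma_\theta$ on $\mathcal T$ by $\langle t,\Gamma_\theta t'\rangle=E_\theta\mathcal A_\theta(t)\mathcal A_\theta(t')$. Take expectations in (10) under $\theta'$ and differentiate at $\theta'=\theta$. This gives

$$(11)\qquad E_\theta\{S_a(\theta)\mathcal A_\theta(t)\}=\langle t,\partial_aK(\theta)\rangle .$$

We recall the diagram formula [Giraitis and Surgailis (1986)]. For tensors $t^1,\dots,t^m$, a *diagram* is a partition of all their slots in which each block meets at least two of the tensors. To evaluate it, give all slots of a block one summation index $j$, weight the block by the cumulant of $w_j$ whose order is the size of the block, multiply the tensors, and sum. The moment $E_\theta\prod_l\mathcal A_\theta(t^l)$ is the sum over all diagrams. The joint cumulant is the sum over the connected ones.

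We also use a consequence of repeated applications of the Cauchy–Schwarz inequality.

**(CS)** A sum of products of arrays, in which each summation index occurs in at least two arrays, is bounded by the product of their Euclidean norms.

**LEMMA 3.1.** *Uniformly over designs and over $\theta$ in a compact set, $\|\mathcal A_\theta(t)\|_{q,\theta}\le C_q|t|$ and $c\le\Gamma_\theta\le C$. Moreover, $\Gamma_\theta$ is Lipschitz in $\theta$ in operator norm.*

**PROOF.** The upper bounds and the Lipschitz property follow from the diagram formula and (CS).

For the lower bound let $F=\mathcal A_\theta(t)$. Derivatives of Appell polynomials are Appell polynomials, so $E_\theta\nabla^rF=r!\,t_r$. If $f_j$ is the density of $w_j$ and $\gamma$ is a multi-index, then

$$E_\theta\partial^\gamma F=\pm E_\theta\Big\{F\prod_j\big(f_j^{(\gamma_j)}/f_j\big)(w_j)\Big\}.$$

For $\gamma$ of order at most $D$ these products have bounded norms. Products with different supports are orthogonal, and boundedly many $\gamma$ share a support. Bessel's inequality gives $|t|^2\le CE_\theta F^2$. $\square$

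By (11) and Lemma 3.1,

$$(12)\qquad S_{D,a}(\theta)=\mathcal A_\theta\big(\Gamma_\theta^{-1}\partial_aK(\theta)\big).$$

A *flattening* of a tensor over $\mathbb R^n$ is the matrix obtained by dividing its slots into two nonempty groups. For a tensor of order at least two, let $[t]$ be the largest operator norm of its flattenings. For a vector, let $[t]=\max_j|t_j|$. In both cases $[t]\le|t|$, and fixing one index leaves a slice of norm at most $[t]$. A bounded sequence in $\mathcal T$ is called *diffuse* if $[t_r]\to0$ for every $r$. Since $T_{ri}=P^{\otimes r}\sum_{j\in J_i}e_j^{\otimes r}$, we have $[T_{ri}]\le1$. Thus $T_{ri}/\nu_i$ is diffuse when $\nu_i\to\infty$.

The first part of the next lemma is the only place where (S) is used. The second is a contraction criterion of the kind found in de Jong (1990) and Nualart and Peccati (2005).

**LEMMA 3.2.** *Let $t$ be diffuse.*

(i) *If the design is local, or if the laws are symmetric and $t$ has only even orders, then $\Gamma_{\theta^*}^{-1}t$ is diffuse.*

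(ii) *All cumulants of $\mathcal A_{\theta^*}(t)$ of order at least three tend to $0$.*

**PROOF.** (i) By the diagram formula, $\Gamma_{\theta^*}$ is a finite sum of operators, each composed of four steps.

*Step 1: identify the input slots that lie in a common block.* A flattening of the result is a submatrix of a flattening of the input. If the result is a vector, its entries are entries of the input. So $[\cdot]$ does not increase.

*Step 2: weight each remaining index by a cumulant.* This multiplies $[\cdot]$ by at most a constant.

*Step 3: repeat each index in the output slots of its block.* If the output is a vector, nothing changes. A flattening that splits no block is a flattening of the preceding tensor, padded with zeros. A flattening that splits a block is block diagonal in the index of that block, and each diagonal block has the Euclidean norm of a slice. Again $[\cdot]$ does not increase.

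*Step 4: symmetrize and apply $P$ in each slot.* For orders at least two this does not increase $[\cdot]$.

It remains to consider an output $v$ of order one. For symmetric laws every block with nonzero weight has even size. Even orders are then mapped to even orders, and no such output occurs. For a local design, $|(Pv)_j|\le B[v]+\epsilon|v|$, so $[v]\to0$ implies $[Pv]\to0$.

Hence all powers of $\Gamma_{\theta^*}$ map $t$ to diffuse sequences. By Lemma 3.1, the series $\Gamma_{\theta^*}^{-1}=C^{-1}\sum_{m\ge0}(I-\Gamma_{\theta^*}/C)^m$ converges in operator norm uniformly in $N$. This proves (i).

(ii) Take a connected diagram on at least three components of $t$. Apply Steps 1 and 2, so that each block meets each tensor at most once and the weights are absorbed.

Suppose that some block meets three or more tensors. Fix its index $j$ and apply (CS) to the other indices. What remains is a sum over $j$ of a product of at least three slice norms. One of these tends to $0$ uniformly in $j$, and the sum of the product of the others is bounded.

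Otherwise every block joins exactly two tensors, and by connectedness some tensor $t^1$ has two different neighbors. Contract it with one neighbor $t^2$ over all their common blocks. The result has norm at most $[t^1]|t^2|\to0$, and (CS) applies to the rest. $\square$

## 4. Wald consistency

Let $R(\theta)=f_\theta(z)/f_{\theta^*}(z)$, and let $\rho(\theta)=ER(\theta)^{1/2}$ be the Hellinger affinity. If a test of $\theta^*$ against $\theta$ has both error probabilities at most $\epsilon$, then $\rho(\theta)\le2\sqrt\epsilon$. Following Ibragimov and Has'minskii (1981), we combine decay of $\rho$ with smoothness of $R$.

In this section we rescale the $Z_i$ so that all $\phi_i^*=1$. Regard $\Sigma=K_2(\theta)$ as an operator on the range of $P$; it is the identity at $\theta^*$. Put $\Lambda(\theta)=\max\{\lambda_{\max}(\Sigma),1/\lambda_{\min}(\Sigma)\}$.

**LEMMA 4.1.** *Let the model be identifiable and informative, and let $q>0$. For large $N$:*

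(i) *$\rho(\theta)\le C_q(1+|\nu(\theta-\theta^*)|)^{-q}$ on each compact set;*

(ii) *$\rho(\theta)\le C_q\min\{\nu_{\min}^{-q},\Lambda(\theta)^{-1/8}\}$ whenever $\phi\notin(1/2,2)^{s+1}$.*

**PROOF.** (i) Let $\Delta_r=K_r(\theta)-K_r(\theta^*)$ and $\delta=\max_{r\le D_0}|\Delta_r|$. By (5), it is enough to show that $\rho$ decays faster than every power of $\delta$ for $\delta\ge1$.

Put $\gamma_r=(2D_0)^{r-D_0}$, and choose the least $r\ge2$ with $|\Delta_r|\ge\delta^{\gamma_r}$. Then $|\Delta_l|\le|\Delta_r|^{1/(2D_0)}$ for $l<r$. Let $F=\mathcal A_{\theta^*}(\Delta_r/|\Delta_r|)$. By (10) and Lemma 3.1,

$$\|F\|_{q,\theta^*}\le C_q,\qquad \big\|F-|\Delta_r|\big\|_{q,\theta}\le C_q|\Delta_r|^{1/2}.$$

The test that rejects when $F>|\Delta_r|/2$ has errors at most $C_q\delta^{-q\gamma_2/2}$, and $q$ is arbitrary.

(ii) Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$, and put $\omega=\sum_l\{(\lambda_l-1)/(\lambda_l+1)\}^2$. Choose $t\in(0,1]$ with $t\max_i|\phi_i-1|=1/2$. The $T_{2i}$ are nonnegative definite and sum to the identity, so

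$$t|\lambda_l-1|\le\min\{|\lambda_l-1|,1/2\}\le3|\lambda_l-1|/(\lambda_l+1).$$

Together with (4), this gives

$$9\omega\ge\Big|\sum_it(\phi_i-1)T_{2i}\Big|^2\ge c\nu_{\min}^2/4 .$$

Let $B=(\Sigma-I)(\Sigma+I)^{-2}$. The means of $\zeta'B\zeta$ under $\theta$ and $\theta^*$ differ by $\omega$, while $|B|^2\le\omega$ and $|\Sigma^{1/2}B\Sigma^{1/2}|^2\le\omega$. Apply Lemma 3.1 to the effects standardized at $\theta^*$ and at $\theta$, respectively. The centered statistic has $L^q$ norm at most $C_q\sqrt\omega$ under both laws. Rejecting beyond the midpoint of the means proves the first bound.

For a unit vector $v$, the density of $v'u$ has a derivative of $L^1$ norm at most $E_\theta|v'\psi|\le C$, and is therefore bounded by $C$. Project $\zeta$ on an eigenvector of $\Sigma$ with eigenvalue $\Lambda^{\pm1}$, and compare the absolute value of the projection with $\Lambda^{\pm1/4}$. One error is at most $\Lambda^{-1/2}$ by Chebyshev's inequality. The other is at most $C\Lambda^{-1/4}$ by the density bound. $\square$

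**LEMMA 4.2.** *Let a bounded open box $Q$ smoothly parametrize a part of $\Theta$. Let $q>\dim\theta$, and put $G(\theta)=\|\,|\nabla L_N|\,\|_{4q,\theta}$, with the gradient taken in the coordinates of $Q$. Then*

$$E\sup_QR^{1/2}\le C\sup_Q(1+G)^q\rho^{1/2},$$

*where $C$ depends only on $q$, $\dim\theta$ and upper and lower bounds for the sides of $Q$.*

**PROOF.** Put $H=R^{1/(2q)}$. Morrey's inequality gives $\sup_QH^q\le C\int_Q(H^q+|\nabla H|^q)$. Now $EH^q=\rho\le\rho^{1/2}$, and by Hölder's inequality

$$E|\nabla H|^q\le E\big(|\nabla L_N|^qR^{1/2}\big)\le\big\{E(|\nabla L_N|^{4q}R)\big\}^{1/4}(ER^{1/3})^{3/4}\le G^q\rho^{1/2}.\qquad\square$$

**THEOREM 4.1.** *Assume A1, and let the model be identifiable and informative. Let $\Theta_0$ be either*

(i) *a compact box in $\Theta$ with $\theta^*$ in its interior; or*

(ii) *all of $\Theta$, provided that, for some fixed $\gamma$ and all large $N$,*

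$$(13)\qquad N-p\le\nu_{\min}^{\gamma}.$$

*Then, with probability tending to one, $L_N$ attains its maximum over $\Theta_0$. Any maximizer $\hat\theta_N$ satisfies $\nu(\hat\theta_N-\theta^*)=O_P(1)$.*

**PROOF.** (i) Use the coordinates $x=\nu(\theta-\theta^*)$, and divide the image of $\Theta_0$ into boxes with sides between $1$ and $2$. By (7), $G\le C$. Apply Lemmas 4.1(i) and 4.2 to each box and sum. This yields

$$E\sup\{R(\theta)^{1/2}:\theta\in\Theta_0,\ |x|\ge B\}\le C/B,\qquad B\ge1 .$$

Since $R(\hat\theta_N)\ge1$, the claim follows from Markov's inequality.

(ii) By (i), it suffices to show that the supremum of $R$ over $\phi\notin[1/2,2]^{s+1}$ tends to $0$ in probability. In the coordinates $(\arctan\log\phi_i,\eta_i)$, this region is covered by the closures of $2(s+1)$ fixed bounded boxes. By (7),

$$G(\theta)\le C\sum_i(1+\log^2\phi_i)\,\nu_i(\phi).$$

If $\phi_i\le1$, then

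$$\nu_i(\phi)=\phi_i|\Sigma^{-1/2}T_{2i}\Sigma^{-1/2}|\le\sqrt d\,\min(1,\phi_i\Lambda).$$

Considering $\phi_i\ge\Lambda^{-2}$ and $\phi_i<\Lambda^{-2}$ separately bounds the $i$th term by $C\sqrt d(1+\log\Lambda)^2$. If $\phi_i>1$, then $\Lambda\ge\phi_i\nu_i/\sqrt d$, so $\log\phi_i\le\log(\Lambda\sqrt d)$ for large $N$. Altogether $G\le Cd(1+\log\Lambda)^2$.

Fix $q>\dim\theta$. By Lemma 4.1(ii), $(1+\log\Lambda)^{2q}\rho^{1/4}$ is bounded on this region. Lemma 4.2 therefore gives, for every $q'$,

$$E\sup R^{1/2}\le Cd^{\,q}\sup\rho^{1/4}\le C_{q'}\,d^{\,q}\nu_{\min}^{-q'}.$$

By (13), this tends to $0$ when $q'>q\gamma$. $\square$

**REMARK.** Part (ii) remains true if the maximization also allows $\phi_i=0$ for $i\ge1$. Indeed, $f_\theta$ is a convolution with the continuous density of $A'\alpha_0$. By Fatou's lemma, its values at such points do not exceed the supremum just bounded.

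## 5. Efficiency: a sieve of polynomials

Let $\theta_x=\theta^*+\nu^{-1}x$. Suppressing $N$, put

$$\xi=\nu^{-1}S(\theta^*),\qquad \xi_D=\nu^{-1}S_D(\theta^*),\qquad \mathcal I=\operatorname{cov}(\xi),\qquad \mathcal I_D=\operatorname{cov}(\xi_D).$$

Since $\xi_D$ is a projection of $\xi$, the matrices $\mathcal I_D$ increase with $D$, and $\mathcal I_D\le\mathcal I\le C$ by (7). In an identifiable and informative model, letting $\theta\to\theta^*$ in (5) gives $|\sum_ax_a\partial_aK(\theta^*)/\nu_a|\ge c|x|$ for $D=D_0$. By (12) and Lemma 3.1,

$$(14)\qquad c\le\mathcal I_D\le\mathcal I\le C,\qquad D\ge D_0,$$

with constants that do not depend on $D$.

**LEMMA 5.1.** *Assume (S) and $\nu_{\min}\to\infty$, and fix $D\ge2$. The cumulants of $\xi_D$ of order at least three tend to $0$. Moreover, uniformly for bounded $x$,*

$$(15)\qquad \nu^{-1}S_D(\theta_x)=\xi_D-\mathcal I_Dx+o(1)$$

*in $L^2$ under both $\theta^*$ and $\theta_x$.*

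**PROOF.** Let $t_a(\theta)=\Gamma_\theta^{-1}\partial_aK(\theta)/\nu_a$. By (3), $\partial_aK(\theta^*)/\nu_a$ is diffuse, and for symmetric laws it has only even orders. By Lemma 3.2(i), $t_a(\theta^*)$ is diffuse. Applying Lemma 3.2(ii) to linear combinations of these proves the first assertion.

By (3) and Lemma 3.1, $|t_a(\theta_x)-t_a(\theta^*)|\to0$, so $t_a(\theta_x)$ is also diffuse. Since $\kappa_{ri}$ depends only on the coordinates of factor $i$,

$$K(\theta_x)-K(\theta^*)=\sum_bx_b\,\partial_bK(\theta^*)/\nu_b+O(1/\nu_{\min}),$$

and this difference is bounded. Apply (10) to $t_a(\theta_x)$ with $\theta=\theta_x$ and $\theta'=\theta^*$. Its first two terms give the $a$th coordinate of $\xi_D-\mathcal I_Dx+o(1)$. In each term of Rem, $t_r$ is contracted with a bounded tensor over a proper subset of its slots. The result has norm $O([t_r])=o(1)$. This proves (15) under $\theta^*$.

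Finally, (10) and Lemma 3.1 show that $\|F\|_{2,\theta_x}\le C\|F\|_{2,\theta^*}$ for every polynomial $F$ in $z$ of degree at most $D$. So (15) also holds under $\theta_x$. $\square$

**THEOREM 5.1.** *Assume A1, A2 and (S), and let the model be identifiable and informative.*

(i) *We have $\mathcal I^{-1/2}\xi\to N(0,I)$ in law and, for every $B$,*

$$(16)\qquad \sup_{|x|\le B}\big|L_N(\theta_x)-L_N(\theta^*)-x'\xi+\tfrac12x'\mathcal Ix\big|\xrightarrow{P}0 .$$

(ii) *In either case of Theorem 4.1,*

$$\nu(\hat\theta_N-\theta^*)=\mathcal I^{-1}\xi+o_P(1).$$

*Consequently, in law,*

$$\mathcal I^{1/2}\nu(\hat\theta_N-\theta^*)\to N(0,I),\qquad 2\{L_N(\hat\theta_N)-L_N(\theta^*)\}\to\chi^2_{\dim\theta}.$$

*Along every subsequence on which $\mathcal I$ converges, $\hat\theta_N$ is efficient, in the sense of the convolution theorem, among regular estimates based on $z$.*

**PROOF.** Constants in this proof do not depend on $D$. By (8), uniformly for bounded $x$,

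$$(17)\qquad E_{\theta_x}\big|\nu^{-1}\{S(\theta_x)-S_D(\theta_x)\}\big|^2\le C/D .$$

In particular $E|\xi-\xi_D|^2\le C/D$ and $0\le\mathcal I-\mathcal I_D\le C/D$. Every subsequence has a further subsequence on which $\mathcal I$ and all the $\mathcal I_D$ converge. Along it, each $\xi_D$ has a normal limit by Lemma 5.1. Letting $D\to\infty$ proves the asymptotic normality of $\xi$.

Fix $x$. For $0\le t\le1$ put

$$R_t=R(\theta_{tx}),\qquad Q_t=\exp\big(tx'\xi_D-\tfrac12t^2x'\mathcal I_Dx\big).$$

Then $R_0=Q_0=1$ and

$$\frac{d}{dt}\frac{R_t}{Q_t}=\frac{R_t}{Q_t}\,x'\big\{\nu^{-1}S(\theta_{tx})-\xi_D+t\mathcal I_Dx\big\}.$$

On the event $\mathcal E=\{|\xi_D|\le H\}$ we have $1/Q_t\le e^{C(1+H)}$. The factor $R_t$ changes an expectation under $\theta^*$ into one under $\theta_{tx}$. Integrating in $t$ and using (15) and (17), we get

$$\limsup_{N\to\infty}E\big(1_{\mathcal E}\,|R_1/Q_1-1|\big)\le Ce^{C(1+H)}D^{-1/2}.$$

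Also,

$$\Pr(\mathcal E^c)\le C/H^2,\qquad E\big|\log Q_1-x'\xi+\tfrac12x'\mathcal Ix\big|\le CD^{-1/2}.$$

Let $N$, then $D$, then $H$ tend to infinity. This proves (16) at each fixed $x$.

For uniformity, take $q>\dim\theta$ with $q\ge2$. By (7),

$$E|\nabla_xR(\theta_x)^{1/q}|^q=q^{-q}E_{\theta_x}|\nu^{-1}S(\theta_x)|^q\le C .$$

By Morrey's inequality, $R(\theta_x)^{1/q}$ has a Hölder constant that is $O_P(1)$ on $|x|\le B$. The same is true of $\exp\{(x'\xi-x'\mathcal Ix/2)/q\}$, whose reciprocal is also uniformly $O_P(1)$ there. Pointwise convergence is therefore uniform, and (i) is proved.

The quadratic in (16) is uniformly strictly concave by (14), and is maximized at $\mathcal I^{-1}\xi=O_P(1)$. By Theorem 4.1, $\nu(\hat\theta_N-\theta^*)$ is also $O_P(1)$. So (16) forces the two to differ by $o_P(1)$, and the limit laws follow. Under local asymptotic normality this expansion characterizes efficient regular estimates [van der Vaart (1998), Chapter 8]. $\square$

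The integral $f_\theta(z)$ may be hard to compute. By contrast, (12) needs only a linear system whose entries are given by cumulants of order at most $2D$. The construction is equivariant under linear changes of $z$, so it does not require $\phi^*$. Estimation with a score projected on polynomials goes back, for independent samples, to Kagan (1976).

We first construct a preliminary estimate. Compute $\zeta$ and the $T_{ri}$ with any fixed positive $\phi^\circ$ in place of $\phi^*$. This changes tensor norms and the $\nu_i$ by bounded factors only. For $r=2,\dots,D_0$ in turn, form the Appell tensor of order $r$ of $\zeta$ as if its cumulant tensors were $\hat K_2,\dots,\hat K_{r-1},0$. Let $\hat K_r$ be its orthogonal projection on the span of $T_{r0},\dots,T_{rs}$. Choose a point of $\Theta$ that minimizes $\sum_r|\hat K_r-K_r(\theta)|^2$ to within $1$. Round its $a$th coordinate to a lattice of mesh $1/\nu_a(\phi^\circ)$, and call the result $\tilde\theta$. Finally put

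$$(18)\qquad \hat\theta_{N,D}=\tilde\theta+\{\operatorname{cov}_{\tilde\theta}S_D(\tilde\theta)\}^{-1}S_D(\tilde\theta).$$

**THEOREM 5.2.** *Assume A1 and (S), and let the model be identifiable and informative. For each fixed $D\ge D_0$,*

$$\nu(\hat\theta_{N,D}-\theta^*)=\mathcal I_D^{-1}\xi_D+o_P(1),\qquad \mathcal I_D^{1/2}\nu(\hat\theta_{N,D}-\theta^*)\to N(0,I)\ \text{in law}.$$

*If A2 also holds, then $0\le\mathcal I_D^{-1}-\mathcal I^{-1}\le C/D$ for large $N$, with $C$ independent of $N$ and $D$.*

**PROOF.** Suppose $|\hat K_l-K_l(\theta^*)|=O_P(1)$ for $l<r$. For a unit tensor $t$ in the span of the $T_{ri}$, (10) gives

$$\langle t,\hat K_r-K_r(\theta^*)\rangle=\mathcal A_{\theta^*}(t)+\mathrm{Rem},$$

where Rem involves only the earlier errors. Each of these lies in a nonrandom space of dimension at most $s+1$. Expanding them in orthonormal bases and applying Lemma 3.1 shows that Rem is $O_P(1)$. By induction, all the errors are $O_P(1)$. Inequality (4) now confines $\tilde\theta$ to a compact set with probability tending to one, and (5) gives $\nu(\tilde\theta-\theta^*)=O_P(1)$.

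Because of the rounding, $\nu(\tilde\theta-\theta^*)$ has boundedly many possible values in each bounded set. It may therefore be substituted for $x$ in (15). By (12) and Lemma 3.1, the covariance matrix in (18), multiplied on both sides by $\nu^{-1}$, is $\mathcal I_D+o_P(1)$. The expansion follows, and Lemma 5.1 gives normality. The last assertion follows from (14) and (17). $\square$

**COROLLARY 5.1.** *Let the laws be unknown, each satisfying A1, and fix $D\ge2$. Suppose that $\nu_{\min}\to\infty$, that (4) holds with $T_{ri}$ in place of $T_{2i}$ for $2\le r\le2D$, and that the design is local. If the laws are known to be symmetric, locality and the odd values of $r$ may be dropped. Then there is an estimate of $\phi$, depending only on $z$ and the design, that is asymptotically normal at the rates $\nu_i$ with asymptotic covariance matrix no larger than that of Gaussian REML.*

**PROOF.** Take for $\theta$ the cumulants of the effects of orders $2,\dots,2D$, using only even orders in the symmetric case. Near $\theta^*$, define $\mathcal A_\theta$ algebraically, $\Gamma_\theta$ by the diagram formula and $S_D$ by (12). The tensors $\hat K_2,\dots,\hat K_{2D}$ give a preliminary estimate at the rates $\nu_i$. Apply (18) to the coordinates of order at most $D$; the others enter only through $\Gamma_\theta$. The proof of (15) under $\theta^*$ did not use the existence of a law with parameter $\theta_x$. So the expansion and limit law in Theorem 5.2 hold for these coordinates.

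The asymptotic covariance matrix of Gaussian REML is that of a vector of quadratic forms in $z$ that are unbiased for $\phi$ under all laws [Jiang (1996)]. Let $F$ be this vector, centered and scaled by the $\nu_i$. By (12), the covariance of $F_i$ with a coordinate of $\xi_D$ is $1$ if that coordinate is $\phi_i$, and $0$ otherwise. Hence the $\phi$-part of $\mathcal I_D^{-1}\xi_D$ is the orthogonal projection of $F$ on the span of $\xi_D$. $\square$

## 6. Examples

For symmetric laws of known shape, $AI^4$ is the only design condition needed for the maximizer over a compact box. The matrices $Z_i$ may be dense and may have more columns than rows. The first two examples give designs on which skewed laws are also allowed.

**EXAMPLE 6.1.** Take a balanced $r$-factor model, as in Section 3 of Jiang (1997). If it is unconfounded and all $m_i\to\infty$, it is $AI^4$ [Jiang (1996)]. We show that it is local.

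The matrices $AA'$ and $Z_iZ_i'$ are linear combinations of at most $2^{r+1}$ mutually orthogonal projections $E_l$. These are Kronecker products of averaging and centering matrices, with absolute column sums at most $2^{r+1}$. Thus $AU^{-1}A'$ is a sum of terms $E_l/\lambda_l$, where $\lambda_l\ge\phi_k^*N/m_k$ whenever $E_lZ_k\ne0$. The $(i,k)$ block of $P$ is

$$(19)\qquad \sqrt{\phi_i^*\phi_k^*}\,Z_i'AU^{-1}A'Z_k .$$

The columns of $Z_k$ have $\ell^1$ norm $N/m_k$, and $Z_i'$ does not increase $\ell^1$ norms. So the columns of $P$ have bounded $\ell^1$ norms.

**EXAMPLE 6.2.** Let $Z_1,\dots,Z_s$ be the incidence matrices of crossed factors. Suppose that every level contains at least two and at most a fixed number of observations, and that no two observations share levels of two different factors. The crossing pattern is otherwise arbitrary. Let the largest leverage of $X$ tend to $0$, so that $p=o(N)$.

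Put $Q=AA'$ and $\Sigma_y=\sum_i\phi_i^*Z_iZ_i'$. The matrices $Q$, $Z_i$ and $Z_i'$ are local, and locality is preserved by sums, products and uniform limits in operator norm. The eigenvalues of $\Sigma_y$ lie in $[c,C]$, so

$$AU^{-1}A'=Q(Q\Sigma_yQ+I-Q)^{-1}Q$$

is a uniform limit of polynomials in local matrices. By (19), the design is local.

Let $T^\circ_{ri}$ be the array indicating that $r$ observations share a level of factor $i$, with $T^\circ_{r0}$ diagonal. For $i\ge1$ the nondiagonal parts have disjoint supports, each of size at least $N$. Hence $|\sum_ix_iT^\circ_{ri}|^2\ge cN|x|^2$. The flattenings are bounded, so applying $Q$ in every slot changes this combination by $O(\sqrt p\,|x|)$ in norm. Passing from $Qy$ to $\zeta$ changes norms by bounded factors. It follows that $\nu_i^2$ is of order $N$, that (13) holds, and that (4) holds at every order $r\ge2$.

Now let the errors and random effects be standardized skew-normal, with unknown shapes in compact intervals not containing $0$. A1 and A2 hold. The variance and third cumulant determine $(\log\phi_i,\eta_i)$ with a smooth inverse, so (5) holds with $D_0=3$. The global maximizer of the exact restricted likelihood is therefore consistent, asymptotically normal and efficient for all variances and shapes jointly.

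Corollary 5.1 also applies to these designs, and its improvement can be strict. Take independent pairs $y_k=\alpha+\varepsilon_k$, $k=1,2$, without fixed effects. Gaussian REML estimates the error variance asymptotically by averaging $(y_1-y_2)^2/2$. The joint cumulant of $y_1,y_2,y_1-y_2,y_1-y_2$ vanishes under all laws. So the Appell polynomial with leading term $y_1y_2(y_1-y_2)^2$ is orthogonal to $\xi_D$ for $D\ge4$. By the diagram formula, its covariance with $(y_1-y_2)^2/2$ is $2(\kappa_3^2-\kappa_2\kappa_4)$, in terms of the error cumulants. When this is nonzero, the asymptotic variance is strictly reduced.

The last example shows that (S) cannot simply be omitted from Theorem 5.1(i).

**EXAMPLE 6.3.** Let $s=0$, $N=m+1$ and $X=(1,-m^{-1/2},\dots,-m^{-1/2})'$, with errors $\varepsilon_0,\dots,\varepsilon_m$ of true variance $1$. The contrasts are equivalent to

$$z_j=\varepsilon_j+\varepsilon_0/\sqrt m,\qquad 1\le j\le m .$$

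Let $g=e^{-V}$ be a known shape satisfying A1 and A2, with $V''$ strictly increasing. For instance, standardize a law with $V''(x)=2+\tanh x$. Here $\nu_0^2=m$, and the model is identifiable and informative.

At the standard deviation $\sigma=e^{t/\sqrt m}$, the likelihood is proportional to

$$\int g(v+\varepsilon_0/\sigma)\prod_{j=1}^m\frac{g(\varepsilon_j/\sigma-v/\sqrt m)}{\sigma g(\varepsilon_j)}\,dv .$$

The product has the classical location-scale expansion, uniformly for bounded $(v,t)$. The integrand is log-concave in $v$, so local convergence to an integrable limit implies convergence of the integrals. The finite-dimensional laws in $t$ thus converge to those of

$$(20)\qquad e^{tW_2-J_{22}t^2/2}\int g(v+\varepsilon_0)\,e^{v(W_1-J_{12}t)-J_{11}v^2/2}\,dv .$$

Here $J$ is the covariance matrix of $(V'(\varepsilon_1),\varepsilon_1V'(\varepsilon_1)-1)$, and $W\sim N(0,J)$ is independent of $\varepsilon_0$. Integration by parts gives $J_{12}=\operatorname{cov}(\varepsilon_1,V''(\varepsilon_1))>0$.

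If (16) held, the logarithm of (20) would almost surely be quadratic in $t$. Then $g(v+\varepsilon_0)e^{-J_{11}v^2/2}$ would have a Gaussian Laplace transform, and $g$ would be normal. This is a contradiction, so (16) fails.

## 7. Concluding remarks

**7.1.** The sieve in Section 5 restricts the estimating functions, and leaves the parameter space alone. Two facts make it work. The error in (8) does not depend on the design, so $D$ can be held fixed while $N\to\infty$. For fixed $D$, Lemma 3.2 supplies a central limit theorem without independent clusters.

**7.2.** Under A1 alone, (7) shows that the exact information for a variance component is at most a constant multiple of the Gaussian information. In particular, $\nu_i\to\infty$ is necessary for consistent estimation of $\phi_i$ from $z$ throughout a neighborhood of $\theta^*$, even when the shapes are known. Otherwise, along a subsequence, a change of $\delta$ in $\log\phi_i$ moves the law of $z$ by only $O(\delta)$ in total variation.

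**7.3.** Three questions are not settled here. First, our proof of global consistency uses (13). In the normal case it therefore answers the question in Section 6.3 of Jiang (1997) only under that condition. Second, A2 excludes the logistic law and multimodal mixtures. For these we prove consistency and, under (S), the limit law of the polynomial estimates, but not (16). Third, we do not know whether the estimates in Corollary 5.1 approach the semiparametric efficiency bound as $D\to\infty$.

## REFERENCES

ARELLANO-VALLE, R. B., BOLFARINE, H. and LACHOS, V. H. (2005). Skew-normal linear mixed models. *J. Data Sci.* **3** 415–438.

ARTSTEIN, S., BALL, K., BARTHE, F. and NAOR, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* **17** 975–982.

BIZEUL, P. (2027). Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

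DE JONG, P. (1990). A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* **34** 275–289.

EKVALL, K. O. and JONES, G. L. (2020). Consistent maximum likelihood estimation using subsets with applications to multivariate mixed models. *Ann. Statist.* **48** 932–952.

FAN, Z., GUAN, L., SHEN, Y. and WU, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

GIRAITIS, L. and SURGAILIS, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics* 21–71. Birkhäuser, Boston.

HARTLEY, H. O. and RAO, J. N. K. (1967). Maximum likelihood estimation for the mixed analysis of variance model. *Biometrika* **54** 93–108.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

JIANG, J. (1996). REML estimation: asymptotic behavior and related topics. *Ann. Statist.* **24** 255–286.

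JIANG, J. (1997). Wald consistency and the method of sieves in REML estimation. *Ann. Statist.* **25** 1781–1803.

JIANG, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. *Ann. Statist.* **41** 177–195.

JIANG, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. *Ann. Statist.* **53**.

KAGAN, A. M. (1976). Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments. *Problems Inform. Transmission* **12** 98–115.

LE CAM, L. and YANG, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

LYU, Z., SISSON, S. A. and WELSH, A. H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. arXiv:2401.06446.

MILLER, J. J. (1977). Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis of variance. *Ann. Statist.* **5** 746–762.

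MUKHERJEE, S., SEN, B. and SEN, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

NUALART, D. and PECCATI, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33** 177–193.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

RICHARDSON, A. M. and WELSH, A. H. (1994). Asymptotic properties of restricted maximum likelihood (REML) estimates for hierarchical mixed linear models. *Austral. J. Statist.* **36** 31–43.

STEIN, C. (1986). *Approximate Computation of Expectations*. IMS, Hayward, CA.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

VERBEKE, G. and LESAFFRE, E. (1996). A linear mixed-effects model with heterogeneity in the random-effects population. *J. Amer. Statist. Assoc.* **91** 217–221.
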